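\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\cN}{\mathcal N}
\title{A sharp skewness condition for positively correlated squared increments of semi-L\'evy driven COGARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the covariance of the squares of two disjoint increments of a COGARCH$(p,q)$ process with non-negative kernel, zero mean semi-L\'evy noise and finite fourth moments. If the third moment of the jump measure keeps one sign during the earlier increment, this covariance is at least the covariance of the integrated variances plus a non-negative leverage term. In particular it is positive for L\'evy noise of arbitrary skewness, in every order. The sign condition is sharp. For every non-negative kernel with $p<q$ and distinct stable autoregressive roots, we construct simple semi-L\'evy noises of arbitrarily small skewness for which the squared increments over full periods are negatively correlated at every lag. For the same kernels and other noises, the expected product of two adjacent squared increments is an arbitrarily small fraction of the product of their expectations. In both constructions the period is chosen together with the noise.
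\end{abstract}

\section{Introduction}
Large price changes tend to be followed by large price changes. The ARCH and GARCH models of Engle \cite{En} and Bollerslev \cite{Bo} express this through positively correlated squared returns. Giraitis et al.\ \cite{GKL} showed that in discrete time these correlations are non-negative for ARCH models with non-negative coefficients, of any order.

In continuous time a return is a sum of many shocks, and its square contains their cross products. If the shocks are skewed, these products are correlated with the future volatility. Kl\"uppelberg et al.\ \cite[Proposition 5.1]{KLM} proved that squared increments of the COGARCH$(1,1)$ process are positively correlated, assuming among other things that the third moment of the L\'evy measure vanishes. The same assumption is made for the moment estimator of Haug et al.\ \cite{HKLZ} and for the superpositions of Behme et al.\ \cite{BCK}. Brockwell et al.\ \cite{BCL} introduced the COGARCH$(p,q)$ process and found how the covariance depends on the lag. The explicit formulas used to fit that model \cite{IMR} assume symmetric noise. We know of no result on the sign when the third moment is not zero.

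Semi-L\'evy processes \cite{MS} have independent and periodically stationary increments. Mohammadi, Rezakhah and Modarresi \cite{MRM,MRM2} used them to drive a COGARCH$(p,q)$ process, so that each season has its own jump law. In \cite[Proposition 4.4]{MRM} they reduce the covariance of squared increments to a covariance with the state vector, which they treat in \cite[Remark 4.2]{MRM} when the third moment vanishes in every season. Their simulated example, however, has jumps whose skewness varies with the season.

We determine how far the assumption on the third moment can be relaxed. Let $G_I$ and $G_J$ be the increments over an interval $I$ and a later interval $J$, and let $Q_I,Q_J$ be the integrated variances. Assume a non-negative kernel, zero mean noise and finite fourth moments. We prove that
\begin{equation}\label{main}
\cov(G_I^2,G_J^2)\ \geq\ \cov(Q_I,Q_J)+\frac{\cov(G_I,G_J^2)^2}{E(G_J^2)}
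\end{equation}
whenever the third moment does not change sign on $I$. The right side is positive for non-degenerate increments. This settles the sign for L\'evy noise, and to our knowledge it is new already for $p=q=1$.

Seasonal noise can behave in the opposite way. When $p<q$ and the autoregressive roots are distinct, one change of sign inside the period, with skewness as small as we please, can make the squared increments over full periods negatively correlated at all lags. With one-sided jumps in each season, even the trivial bound $\cov(G_I^2,G_J^2)\geq-E(G_I^2)E(G_J^2)$ cannot be improved by a constant factor. These examples belong to the class of \cite{MRM} and satisfy its stationarity condition. They use short active seasons within a long period. We do not decide whether negative correlation can occur for $p=q=1$.

The proof of (\ref{main}) uses a Volterra expansion as in \cite{GKL}, the Mecke formula \cite{LP}, and size-biasing along a marked path, an idea familiar from branching processes \cite{LPP}. These reduce it to a new inequality for independent random variables.

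Section 2 describes the model and section 3 gives the lower bound. The constructions are in section 4, and section 5 works out three examples. The proofs are collected in section 6.

\section{Semi-L\'evy driven COGARCH processes}
We introduce the noise in subsection 2.1 and the volatility in subsection 2.2.

\subsection{Preliminaries}
Let $\cN$ be a Poisson random measure on $\mathbb R\times(\mathbb R\setminus\{0\})$ with intensity $\nu_t(dz)dt$, where $\nu_{t+\tau}=\nu_t$. Let $\tilde\cN$ be the compensated measure and $(\mathcal F_t)$ the natural filtration. Put
\[
m_k(t)=\int z^k\nu_t(dz),\qquad k=2,3,4.
\]
We always assume that $m_2$ and $m_4$ are bounded and that $m_2$ is not almost everywhere zero. The \emph{noise} is the zero mean semi-L\'evy process $dS_t=\int z\,\tilde\cN(dt,dz)$. Where $m_2(t)>0$, its \emph{skewness} is
\[
\rho(t)=\frac{m_3(t)}{\sqrt{m_2(t)m_4(t)}}\in[-1,1].
\]
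This is the instantaneous correlation between $S$ and $[S,S]$. Jumps equal to $\pm x$ with probabilities $(1\pm\rho)/2$ have skewness $\rho$.

Following \cite[Definition 2.3]{MRM}, the noise is called \emph{simple} if the period is divided into finitely many intervals, called seasons, with $\nu_t=\lambda(t)F_j$ on the $j$th season for a probability law $F_j$, and if the drift $-\int_0^t\int z\,\nu_s(dz)ds$ is periodic. A season is \emph{active} if $\lambda$ does not vanish identically on it.

\subsection{Structure of the volatility process}
Let $q\geq p\geq1$ and $\alpha_0>0$. Let $B$ be a $q\times q$ companion matrix, $\mathbf e=(0,\dots,0,1)'$ and $\mathbf a=(\alpha_1,\dots,\alpha_p,0,\dots,0)'$ with $\alpha_p\neq0$. The model of \cite{BCL,MRM} is
\begin{equation}\label{model}
dG_t=\sqrt{V_t}\,dS_t,\qquad V_t=\alpha_0+\mathbf a'\mathbf Y_{t-},\qquad d\mathbf Y_t=B\mathbf Y_{t-}dt+\mathbf eV_t\,d[S,S]_t .
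\end{equation}
Its \emph{kernel} $f(t)=\mathbf a'e^{Bt}\mathbf e$ is analytic and not identically zero, and $f(0)=0$ exactly when $p<q$. We make the usual assumption
\begin{itemize}
\item[(A1)] the eigenvalues of $B$ have negative real parts, and $f(t)\geq0$ for $t\geq0$.
\end{itemize}
A \emph{chain} is a finite sequence $\gamma=((s_1,z_1),\dots,(s_n,z_n))$ with $n\geq1$ and $s_1<\dots<s_n$. Define
\begin{equation}\label{series}
w(\gamma)=\alpha_0z_1^2\prod_{i=2}^nf(s_i-s_{i-1})z_i^2,\qquad
V_t=\alpha_0+\sum_{\gamma\subset\cN,\ s_n<t}w(\gamma)f(t-s_n).
\end{equation}
Our moment assumption is
\begin{itemize}
\item[(A2)] the series (\ref{series}) satisfies $\sup_tE(V_t^2)<\infty$.
\end{itemize}
Then $V$ and $\mathbf Y_t=\sum_{s\leq t}e^{B(t-s)}\mathbf eV_s(\Delta S_s)^2$ form a causal, strictly periodically stationary solution of (\ref{model}). By uniqueness, it is the solution of \cite{BCL,MRM} whenever their stationarity conditions hold. For a bounded interval $I$ we write
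\[
G_I=\int_I\sqrt{V_t}\,dS_t,\qquad Q_I=\int_Im_2(t)V_t\,dt .
\]
Under (A2), $G_I$ has a finite fourth moment and $E(G_I^2)=E(Q_I)$.

\begin{remark}\label{suff}
Put $\kappa=\|m_2\|_\infty\|f\|_{L^1}+\|m_4\|_\infty^{1/2}\|f\|_{L^2}$. By the It\^o isometry and induction, the chains of length $n$ contribute at most $\alpha_0\kappa^n$ to the $L^2$ norm of $V_t$. So $\kappa<1$ implies (A2).
\end{remark}

\section{Positive correlation conditions}
In this section we bound the covariance of squared increments from below. The bound rests on the following inequality.

\begin{lemma}\label{key}
Let $\zeta_1,\dots,\zeta_n$ be independent square integrable random variables with non-negative means. Let $v_j$ be a polynomial in $\zeta_1^2,\dots,\zeta_{j-1}^2$ with non-negative coefficients and degree at most one in each of these variables. Let $v_j^{i,\vartheta}$ be obtained from $v_j$ by replacing $\zeta_i^2$ with $\vartheta\zeta_i^2$. Then
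\[
E\Big(\sum_i\zeta_i^2v_i+3\sum_{i<j}\zeta_i\zeta_j\sqrt{v_i}\int_0^1\sqrt{v_j^{i,\vartheta}}\,d\vartheta\Big)\geq\Big(E\sum_i\zeta_i\sqrt{v_i}\Big)^2 .
\]
\end{lemma}
The proof is P1 of the Appendix.

\begin{theorem}\label{lower}
Assume (A1) and (A2). Let $I,J$ be bounded intervals with $\sup I\leq\inf J$, on each of which $m_2$ has positive integral. If $m_3\geq0$ almost everywhere on $I$, or $m_3\leq0$ almost everywhere on $I$, then (\ref{main}) holds and $\cov(Q_I,Q_J)>0$.
\end{theorem}
The proof is P2 of the Appendix. Nothing is required of the skewness outside $I$, and jumps of both signs are allowed inside $I$. Example \ref{equal} shows that the coefficient $1$ of the last term in (\ref{main}) is optimal.

\begin{corollary}\label{levy}
Let the noise be a zero mean L\'evy process with finite fourth moment and non-zero L\'evy measure, and assume (A1) and (A2). A Brownian part is allowed if, as in \cite{BCL}, only the squared jumps drive $\mathbf Y$. Then the squared increments over any two disjoint intervals of positive length are strictly positively correlated.
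\end{corollary}
The proof is P3 of the Appendix.

\section{Characterization of the sign condition}
In this section we show that the hypothesis of Theorem \ref{lower} cannot be replaced by a bound on the size of the skewness. We fix any $\alpha_0,\mathbf a,B$ such that
\begin{equation}\label{standing}
p<q,\qquad\text{(A1) holds},\qquad B\text{ has distinct eigenvalues}.
\end{equation}
Let $P^{-1}BP$ be diagonal and let $\eta$ be the largest real part of an eigenvalue. We call a noise \emph{admissible} if it is simple, satisfies (A2), and satisfies in every active season
\begin{equation}\label{stat}
\Big(\int_0^\tau\lambda(t)dt\Big)\int\log\big(1+\|P^{-1}\mathbf e\mathbf a'P\|_2\,z^2\big)F_j(dz)<-\eta\tau .
\end{equation}
This is the stationarity condition (3.2) of \cite{MRM,MRM2}.

\subsection{Negatively correlated squared increments}
\begin{theorem}\label{alllags}
Assume (\ref{standing}), and let $\rho,\rho'\in[-1,1]$ satisfy $\rho\rho'<0$. There is an admissible noise, of some period $\tau$, whose skewness in the active seasons of $(0,\tau]$ is $\rho$ up to some time and $\rho'$ afterwards, such that the strictly stationary sequence $X_k=G_{(k\tau,(k+1)\tau]}$ satisfies
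\begin{equation}\label{neg}
\cov(X_0^2,X_k^2)<0\qquad\text{for every }k\geq1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{zero}
Assume (\ref{standing}). For every $\varepsilon>0$ and every integer $\varrho\geq2$ there are an admissible noise, of some period $\tau$, and adjacent intervals $I,J$ of length $\tau/\varrho$, such that $m_3$ changes sign once on $I$ and
\[
E(G_I^2G_J^2)<\varepsilon\,E(G_I^2)E(G_J^2).
\]
\end{theorem}
Both theorems are proved in P6 of the Appendix. Theorems \ref{lower} and \ref{alllags} together give the following.

\begin{corollary}
Assume (\ref{standing}) and let $\mathcal R\subset[-1,1]$. Squared increments over disjoint intervals have non-negative covariance for all noises, of all periods, that satisfy (A2) and have skewness in $\mathcal R$, if and only if $\mathcal R\subset[0,1]$ or $\mathcal R\subset[-1,0]$.
\end{corollary}

\subsection{Structure of the noise}
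The noises are built from two finite models. For $i=1,\dots,n$ let $r_i>0$ and $\rho_i\in[-1,1]$. Take Poisson variables $N_i$ with means $r_i$ and random signs $\sigma_{ik}$ with means $\rho_i$, all independent, and put
\[
\xi_i=\sum_{k=1}^{N_i}\sigma_{ik}-\rho_ir_i .
\]
Let $E^*(Y)=E(YN_1\cdots N_n)/(r_1\cdots r_n)$.

\begin{definition}
A \emph{cascade} is a sum $Z=Z_1+\dots+Z_n$, where $Z_i=y_i\sqrt{N_1\cdots N_{i-1}}\,\xi_i$ and $y_i>0$. An \emph{ARCH array} with parameters $x_1,\dots,x_n>0$ and $b_1,\dots,b_{n-1}>0$ is given by
\[
W_1=1,\qquad W_{i+1}=1+b_iN_iW_i,\qquad R_i=x_i\sqrt{W_i}\,\xi_i .
\]
The array is \emph{balanced} if $\sum_i\rho_ir_ix_i=0$.
\end{definition}
In a cascade, $Z$ plays the role of the return and $N_1\cdots N_n$ that of the later volatility. Negative correlation means $E^*(Z^2)<E(Z^2)$.

\begin{lemma}\label{cascade}
(a) Let $\rho\rho'<0$ and let $m$ be a positive integer with $m>2\rho^{-2}+2\rho'^{-2}-5$. There is a cascade of length $2m$, with $\rho_i=\rho$ for $i\leq m$ and $\rho_i=\rho'$ for $i>m$, such that $E^*(Z^2)<E(Z^2)$.

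(b) For every $\varepsilon>0$ there is a cascade with $\rho_1=\dots=\rho_{n-1}=1$ and $\rho_n=-1$ such that $E^*(Z^2)<\varepsilon E(Z^2)$.
\end{lemma}
The proof is P4 of the Appendix. In (b) the price first moves together with the square root of the volatility, and then a rare downward jump removes this movement. The later volatility is large only if that jump occurs.

The next lemma places an array inside the given COGARCH model.

\begin{lemma}\label{embed}
Assume (\ref{standing}). Fix a balanced ARCH array of length $n\geq2$ and an integer $\varrho\geq2$. For $L$ in an unbounded subset of $(0,\infty)$ there are admissible noises with the following properties. The active seasons in $(0,\tau]$ are $A_1,\dots,A_n$, in this order, the skewness on $A_i$ is $\rho_i$, and:

(a) under a suitable coupling, $(\alpha_0L)^{-1/2}G_{A_i}\to R_i$ in $L^4$ as $L\to\infty$;

(b) there are adjacent intervals $I,J$ of length $\tau/\varrho$ such that $I$ contains $A_1,\dots,A_{n-1}$, $J$ contains $A_n$, and they meet no other active season;

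(c) if $\cov\big((R_1+\dots+R_n)^2,N_nW_n\big)<0$, then (\ref{neg}) holds for all large $L$.
\end{lemma}
The proof is P5 of the Appendix.

\section{Examples}
\begin{example}\rm
Take the COGARCH$(1,3)$ model of \cite[Example 5.1]{MRM} and centre its noise. Its kernel is $f(t)=0.015\,(e^{-t}-e^{-2t}(\cos t+\sin t))$, so $0\leq f\leq0.015$, $\|f\|_{L^1}=0.006$ and $\|f\|_{L^2}<0.0095$. The jumps are normal with non-negative means, which gives $m_3\geq0$. Also $m_2\leq85$ and $m_4\leq1775$, so $\kappa<0.92$ in Remark \ref{suff}. By Theorem \ref{lower}, squared increments over disjoint intervals are positively correlated. The same kernel satisfies (\ref{standing}), so a change of the noise alone produces (\ref{neg}).
\end{example}

\begin{example}\label{equal}\rm
Take the array with $n=2$, $r_i=x_i=1$, $\rho_1=1$, $\rho_2=-1$ and $b_1=b$. Then
\[
\cov(R_1^2,R_2^2)=\cov(R_1,R_2^2)=b,\qquad E(R_2^2)=1+b .
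\]
Theorem \ref{lower} applies to the intervals of Lemma \ref{embed}(b). As $L\to\infty$, the ratio of the last term of (\ref{main}) to the left side tends to $b/(1+b)$, which is arbitrarily close to $1$.
\end{example}

\begin{example}\rm
Take the cascade $Z=(N_1-r)-\sqrt{N_1}(N_2-r^2)$, with $r_1=r$ and $r_2=r^2$. As $r\to0$,
\[
E(Z^2)=r+r^3,\qquad E^*(Z^2)=(2-\sqrt2)^2r+O(r^2).
\]
By the argument in P6, three active seasons therefore suffice both for (\ref{neg}) and for Theorem \ref{zero} with $\varepsilon=0.35$.
\end{example}

\section{Appendix}
\noindent\textbf{P1: Proof of Lemma \ref{key}}\\
Put $\mu_i=E(\zeta_i)$, $\mathcal G_i=\sigma(\zeta_1,\dots,\zeta_i)$ and $\Xi=\sum_j\mu_j\sqrt{v_j}$. Each $v_j$ is integrable, so all expectations below are finite. For $x\geq0$, let $\phi_i(x)$ be obtained from $\sum_{j>i}\mu_j\sqrt{v_j}$ by setting $\zeta_i^2=x$ and integrating out $\zeta_{i+1},\dots,\zeta_n$. Given $\mathcal G_{i-1}$, it is a mixture, with non-negative weights, of functions $\sqrt{b+cx}$ with $b,c\geq0$. Put
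\[
\psi_i(x)=\frac32\int_0^1\phi_i(\vartheta x)\,d\vartheta .
\]
For $x\geq y\geq0$ and $0<\vartheta\leq1$ we have $\sqrt{b+c\vartheta x}\geq\sqrt\vartheta\sqrt{b+cx}$. Writing a difference of square roots as a quotient, we deduce
\[
0\leq\sqrt{b+c\vartheta x}-\sqrt{b+c\vartheta y}\leq\sqrt\vartheta\,\big(\sqrt{b+cx}-\sqrt{b+cy}\big).
\]
Since $\frac32\int_0^1\sqrt\vartheta\,d\vartheta=1$, it follows that
\begin{equation}\label{contr}
\psi_i\geq\phi_i,\qquad|\psi_i(x)-\psi_i(y)|\leq|\phi_i(x)-\phi_i(y)| .
\end{equation}
Now evaluate $\phi_i$ and $\psi_i$ at $\zeta_i^2$, and let $E_i,\var_i$ denote conditioning on $\mathcal G_{i-1}$. A variance is half the mean squared difference of two independent copies, so (\ref{contr}) gives $\var_i\psi_i\leq\var_i\phi_i$. The left side of the lemma equals $\sum_iE(\zeta_i^2v_i+2\zeta_i\sqrt{v_i}\,\psi_i)$, and
\begin{align*}
E_i(\zeta_i^2v_i+2\zeta_i\sqrt{v_i}\,\psi_i)
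&=\mu_i^2v_i+2\mu_i\sqrt{v_i}\,E_i\psi_i+\var_i(\zeta_i\sqrt{v_i}+\psi_i)-\var_i\psi_i\\
&\geq\mu_i^2v_i+2\mu_i\sqrt{v_i}\,E_i\phi_i-\var_i\phi_i .
\end{align*}
Take expectations and sum over $i$. The first two terms add up to $E(\Xi^2)$. Moreover $E(\Xi|\mathcal G_i)-E(\Xi|\mathcal G_{i-1})=\phi_i-E_i\phi_i$, so $\sum_iE(\var_i\phi_i)=\var\Xi$. The total is thus at least $(E\Xi)^2$, which is the right side of the lemma.\hfill$\square$

\bigskip\noindent\textbf{P2: Proof of Theorem \ref{lower}}\\
Replacing $S$ by $-S$ if necessary, assume $m_3\geq0$ on $I$. For a functional $Y$ of $\cN$ put $D_{s,z}Y=Y(\cN+\delta_{(s,z)})-Y(\cN)$. We use the multivariate Mecke formula \cite[Theorem 4.4]{LP}: for $\Phi\geq0$,
\begin{equation}\label{mecke}
E\sum_{\gamma\subset\cN,\ |\gamma|=n}\Phi(\gamma,\cN)=\int_{s_1<\dots<s_n}E\,\Phi(\gamma,\cN+\gamma)\prod_{i=1}^n\nu_{s_i}(dz_i)ds_i .
\end{equation}
It extends to signed $\Phi$ when either side converges absolutely.

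\emph{Step 1: a duality formula.} Let $Y\geq0$ satisfy $DY\geq0$, and let $u(s,z)$ be predictable and zero for $s\notin I$. Suppose that either $Y\in L^2$ and $E\iint u^2\nu_s(dz)ds<\infty$, or $Y\in L^{4/3}$ and $|u|\leq|z|\sqrt{V_s}$. Then
\begin{equation}\label{dual}
E\Big(Y\int u\,d\tilde\cN\Big)=\iint E\big(u(s,z)D_{s,z}Y\big)\,\nu_s(dz)ds,
\end{equation}
and the right side converges absolutely. Indeed, we may treat $u^+$ and $u^-$ separately, so let $u\geq0$. For $u_k=\min(u,k)1_{\{|z|>1/k\}}$ the formula follows from (\ref{mecke}) with $n=1$. As $k\to\infty$ the right side converges monotonically. The stochastic integrals converge in $L^2$ in the first case. In the second case they converge in $L^4$, because the Burkholder--Davis--Gundy inequality and the isometry give
\begin{equation}\label{bdg}
E\Big(\int u\,d\tilde\cN\Big)^4\leq CE\Big(\iint u^2\nu_s(dz)ds\Big)^2+CE\iint u^4\nu_s(dz)ds .
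\end{equation}

\emph{Step 2: a formula for the covariance.} Let $F=\sum_{t\in J}V_t(\Delta S_t)^2\in L^2$. The variables $G_J^2$, $F$ and $Q_J$ have the same conditional expectation given $\mathcal F_{\inf J}$. Hence (\ref{main}) is equivalent to
\begin{equation}\label{goal}
E\big(F(G_I^2-Q_I)\big)\geq\big(E(FG_I)\big)^2/E(F).
\end{equation}
For $s<t$ put
\[
H_{s,t}=f(t-s)+\sum f(s_1-s)z_1^2f(s_2-s_1)\cdots z_n^2f(t-s_n),
\]
where the sum is over the chains of $\cN$ with times in $(s,t)$. For $t\in I$ put $\hat H_t=\sum_{u\in J}H_{t,u}(\Delta S_u)^2$ and $g(t)=E(\hat H_t)$. Note that $\hat H_t$ is independent of $\mathcal F_t$. Cutting a chain at the added point gives
\begin{equation}\label{add}
D_{s,z}V_t=z^2V_sH_{s,t},\qquad D_{t,z}F=z^2V_t\hat H_t .
\end{equation}
Write $\Gamma_t=G_{I\cap(-\infty,t)}$. By It\^o's formula,
\[
G_I^2-Q_I=\int_I\int\big(z^2V_t+2z\Gamma_t\sqrt{V_t}\big)\tilde\cN(dt,dz).
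\]
Both integrands are square integrable, by (A2) and (\ref{bdg}). So (\ref{dual}) with $Y=F$ gives
\begin{align}
E(FG_I)&=\int_Ig(t)m_3(t)E(V_t^{3/2})\,dt,\label{f1}\\
E\big(F(G_I^2-Q_I)\big)&=\int_Ig(t)m_4(t)E(V_t^2)\,dt+2\int_Ig(t)m_3(t)E(\Gamma_tV_t^{3/2})\,dt.\label{f2}
\end{align}
Formula (\ref{dual}) with $Y=V_t^{3/2}$ gives
\begin{equation}\label{f3}
E(\Gamma_tV_t^{3/2})=\frac32\int_{s\in I,\,s<t}\int z^3E\Big(V_s^{3/2}H_{s,t}\int_0^1\sqrt{V_t+\vartheta z^2V_sH_{s,t}}\,d\vartheta\Big)\nu_s(dz)ds .
\end{equation}
With $|z|^3$ in place of $z^3$, the last integral is bounded uniformly in $t$, by (\ref{dual}), (\ref{bdg}) and H\"older's inequality. Also $\int_Ig(t)\int|z|^3\nu_t(dz)dt<\infty$, by the absolute convergence in (\ref{f1}) and $V\geq\alpha_0$. So the multiple integral obtained by inserting (\ref{f3}) in (\ref{f2}) converges absolutely.

\emph{Step 3: a marked chain.} On the chains of any length with $s_n\in J$, consider the measure $w(\gamma)\prod_i\nu_{s_i}(dz_i)ds_i$. By (\ref{mecke}) its mass is $E(F)$. Normalize it, draw $\gamma$ from it independently of $\cN$, and write $\hat E$ for the joint expectation. Let $v_j=V_{s_j}(\cN+\gamma)$, and let $v_j^{i,\vartheta}$ be the same quantity with $z_i^2$ replaced by $\vartheta z_i^2$. We claim that
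\begin{align}
\frac{E(FG_I)}{E(F)}&=\hat E\sum_iz_i\sqrt{v_i},\label{s1}\\
\frac{E\big(F(G_I^2-Q_I)\big)}{E(F)}&=\hat E\Big(\sum_iz_i^2v_i+3\sum_{i<j}z_iz_j\sqrt{v_i}\int_0^1\sqrt{v_j^{i,\vartheta}}\,d\vartheta\Big),\label{s2}
\end{align}
where the sums run over the indices with times in $I$.

To see this, multiply by $E(F)$ and use (\ref{mecke}) to write each right side as an expected sum over the chains $\gamma\subset\cN$ ending in $J$, weighted by $w(\gamma)$. The total weight of the chains through a given point $(t,y)$ of $\cN$, with $t\in I$, is $V_ty^2\hat H_t$. The total weight of those through two given points $(s,z),(t,y)$, with $s<t$ in $I$, is $V_sz^2H_{s,t}y^2\hat H_t$. Now apply (\ref{mecke}) to the remaining sums over one or two points. The sums over one point give (\ref{f1}) and the first term of (\ref{f2}). In the sum over two points, $v_j^{i,\vartheta}$ becomes $V_t+\vartheta z^2V_sH_{s,t}$ by (\ref{add}), and we obtain the second term of (\ref{f2}) with (\ref{f3}) inserted. Step 2 provides the absolute convergence. This proves the claim.

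Condition on $\cN$, on the length and the times of $\gamma$, and on its marks at times outside $I$. Since $w(\gamma)$ is a product, the remaining marks $z_i$ are independent, with laws $z^2\nu_{s_i}(dz)/m_2(s_i)$. They have means $m_3(s_i)/m_2(s_i)\geq0$ and finite second moments. A chain uses each point at most once, so by (\ref{series}) the $v_j$ are polynomials of the kind in Lemma \ref{key}. Their coefficients are almost surely finite, since $\hat E\sum_iz_i^2v_i<\infty$. Lemma \ref{key} and Jensen's inequality show that (\ref{s2}) is at least the square of (\ref{s1}). This is (\ref{goal}).

\emph{Step 4: strict positivity.} The covariance identity of Last and Penrose \cite{LP2} states that, for square integrable functionals $Y,Y'$ of $\cN$,
\[
\cov(Y,Y')=\iint E\big(E(D_{u,z}Y|\mathcal F_{u-})\,E(D_{u,z}Y'|\mathcal F_{u-})\big)\nu_u(dz)du .
\]
With (\ref{add}) it gives, for $s\leq t$,
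\[
\cov(V_s,V_t)\geq\alpha_0^2\int_{-\infty}^sm_4(u)f(s-u)f(t-u)\,du .
\]
This is positive, because the zeros of $f$ are isolated and $m_4$ is periodic and not almost everywhere zero. Integrating against $m_2(s)m_2(t)$ over $I\times J$ gives $\cov(Q_I,Q_J)>0$.\hfill$\square$

\bigskip\noindent\textbf{P3: Proof of Corollary \ref{levy}}\\
Here $m_3$ is constant, so Theorem \ref{lower} covers pure jump noise. Suppose there is also a Brownian part with variance $cm_2$ per unit time, and keep the notation $G_I,Q_I$ for the jump part. Given $\cN$, the Brownian contributions to the two increments are independent centred normal variables with variances $cQ_I$ and $cQ_J$. The covariance of the squared increments is therefore
\[
\cov(G_I^2+cQ_I,\ G_J^2+cQ_J)=(1+c)\big(\cov(G_I^2,G_J^2)+c\cov(Q_I,Q_J)\big)>0 .
\]
\hfill$\square$

\bigskip\noindent\textbf{P4: Proof of Lemma \ref{cascade}}\\
Under $E^*$ the pairs $(N_i,\xi_i)$ remain independent, $N_i-1$ is Poisson with mean $r_i$, and the signs keep their laws. Thus
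\[
E\xi_i=0,\quad E\xi_i^2=r_i,\quad E^*\xi_i=\rho_i,\quad E^*\xi_i^2=r_i+1,\quad E^*(\xi_i|N_i)=\rho_i(N_i-r_i).
\]
Under $E$ the $Z_i$ are orthogonal.

(a) We let $r\to\infty$. For $i\leq m$ take $r_i=r^{m+1-i}$ and $U_i=N_i/r_i$. For $i>m$ take $r_i=1/r$ and $U_i=N_i$. Put $Z_i=|\rho_i|^{-1}\sqrt{U_1\cdots U_{i-1}}\,\xi_i$. For every $i$, both $E^*U_i$ and $E^*\sqrt{U_i}$ tend to $1$. For $i\leq m$,
\[
\rho_i^2\big(E^*Z_i^2-EZ_i^2\big)=(r_i+1)\prod_{j<i}(1+1/r_j)-r_i\to1 .
\]
For $i>m$ the limit is again $1$, since $\rho_i^2E^*Z_i^2\to1$ and $EZ_i^2\to0$. For $i<j$, independence gives
\[
E^*(Z_iZ_j)=\operatorname{sign}(\rho_i\rho_j)\,E^*\big(\sqrt{U_i}(N_i-r_i)\big)(1+o(1)).
\]
The expectation on the right tends to $1$ if $i>m$. If $i\leq m$ it equals $r_iE\big((U_i^{3/2}-1)(U_i-1)\big)$. This tends to $3/2$, because $|u^{3/2}-1-\frac32(u-1)|\leq(u-1)^2$ for $u\geq0$ and $E|U_i-1|^3=O(r_i^{-3/2})$. Adding all the terms,
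\begin{align*}
E^*(Z^2)-E(Z^2)&\to m(\rho^{-2}+\rho'^{-2})+\tfrac32m(m-1)-3m^2+m(m-1)\\
&=m\Big(\rho^{-2}+\rho'^{-2}-\frac{m+5}2\Big)<0 .
\end{align*}

(b) Fix an integer $T>4/\varepsilon$. Let $r\to\infty$ through the integers, and put $m=Tr$ and $n=m+1$. For $k\leq m$ take $r_k=r$ and $U_k=N_k/r$, and take $r_n=1/r$. Put $\ell=E\sqrt{U_1}$ and
\[
M_k=\ell^{-k}\sqrt{U_1\cdots U_k},\qquad Z_k=\frac{M_{k-1}(U_k-1)}{2\ell}\quad(k\leq m),\qquad Z_n=M_m\xi_n ,
\]
with $M_0=1$. This is a cascade, since $\xi_k=r(U_k-1)$ for $k\leq m$. We have $0\leq1-\ell=\frac12E(\sqrt{U_1}-1)^2\leq1/(2r)$. Hence
\[
E(Z^2)\geq\sum_{k=1}^m\frac{\ell^{-2k}}{4r}\geq\frac T4,
\]
and $E^*M_k^2=\big((1+1/r)/\ell^2\big)^k$ is bounded uniformly in $r$ and $k\leq m$. Let
\[
e_k=\sqrt{U_k}-\ell-\tfrac12(U_k-1)=\tfrac12E(\sqrt{U_k}-1)^2-\tfrac12(\sqrt{U_k}-1)^2 .
\]
Then $M_k-M_{k-1}=Z_k+M_{k-1}e_k/\ell$, and therefore
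\[
Z=-1+M_m(1+\xi_n)-\ell^{-1}\sum_{k=1}^mM_{k-1}e_k .
\]
Since $E^*(1+\xi_n)^2=1/r$, the second term tends to zero in mean square under $E^*$. From $(\sqrt u-1)^2\leq(u-1)^2$ we get $Ee_k^4=O(r^{-4})$. So $E^*e_k^2=E(U_ke_k^2)=O(r^{-2})$ and $E^*e_k=E((U_k-1)e_k)=O(r^{-3/2})$. The variables $M_{k-1}(e_k-E^*e_k)$ are orthogonal under $E^*$. Thus the root mean square of the last sum under $E^*$ is $O(m^{1/2}r^{-1}+mr^{-3/2})$, which tends to zero. We conclude that $E^*(Z^2)\to1<\varepsilon T/4$.\hfill$\square$

\bigskip\noindent\textbf{P5: Proof of Lemma \ref{embed}}\\
Since $V$ is proportional to $\alpha_0$, take $\alpha_0=1$. Constants below do not depend on $L$, and $L$ is always taken large.

\emph{Step 1: the seasons.} The kernel is a linear combination of exponentials. Let $-\theta<0$ be the largest real part of an exponent that occurs in it. Then $e^{\theta t}f(t)$ is a non-zero trigonometric sum plus $o(1)$. So $f(t)\leq Ce^{-\theta t}$, and for some $c_0>0$ the set $\mathcal T=\{t>0:f(t)\geq c_0e^{-\theta t}\}$ is unbounded.

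For $T\in\mathcal T$ put $L=e^{\theta T}\max_{i<n}b_i/(c_0x_i^2)$ and $\epsilon=L^{-1/4}$. For $i<n$, the intermediate value theorem gives $d_i\geq T$ with
\[
Lx_i^2f(d_i)=b_i ,
\]
and the upper bound on $f$ gives $d_i=O(\log L)$. Choose $d_n\in\mathcal T$ with $d_n\geq L$, and define $b_n=Lx_n^2f(d_n)$. Then $0<b_n\leq\epsilon$, and
\begin{equation}\label{gap}
e^{-\theta d_i}\leq Cb_i/L,\qquad i=1,\dots,n .
\end{equation}
Extend $b_i,d_i,r_i,x_i,\rho_i$ to $i\in\mathbb Z$ with period $n$. Put $\tau=d_1+\dots+d_n$, $u_1=1$, $u_{i+1}=u_i+d_i$ and $A_i=[u_i,u_i+\delta)$, where $0<\delta<1$. On $A_i$ the jumps arrive at rate $r_i/\delta$ and equal $\pm x_i\sqrt L$ with probabilities $(1\pm\rho_i)/2$. There are no jumps elsewhere.

The drift is periodic because the array is balanced, so the noise is simple. The left side of (\ref{stat}) is $O(\log L)$, while $\tau\geq L$, so (\ref{stat}) holds. Since $u_n=O(\log L)$ and $d_n\geq L$, the two intervals of length $\tau/\varrho$ with common endpoint $u_n-1$ satisfy (b). We couple the noises by using the same numbers of jumps $N_i$ and the same signs $\sigma_{ik}$, $i\in\mathbb Z$, for all $L$.

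We choose $\delta=\delta(L)$ so small that, for $s\in A_i$, $t\in A_{i+k}$, $s<t$ and $k\geq0$,
\begin{equation}\label{link}
\big|Lx_i^2f(t-s)-b_i1_{\{k=1\}}\big|\leq\epsilon^{k+1}\,b_ib_{i+1}\cdots b_{i+k-1},
\end{equation}
an empty product being $1$. For $k=0$ and $k=1$ this is possible because $f$ is continuous and $f(0)=0$. For $k\geq2$, (\ref{gap}) bounds the left side by $C^{k+1}L^{1-k}b_i\cdots b_{i+k-1}$, which suffices since $k-1\geq(k+1)/3$.

\emph{Step 2: the volatility.} Let $\bar b=\max(1,b_1,\dots,b_{n-1})$. Put $b_i^\epsilon=\epsilon$ if $n$ divides $i$, and $b_i^\epsilon=b_i$ otherwise. For $i<j$ put $c_{ij}=b_i^\epsilon1_{\{j=i+1\}}+\epsilon(\bar b\epsilon)^{j-i}$, and define
\[
W_j^\epsilon=1+\sum_{l\geq1}\ \sum_{i_1<\dots<i_l<i_{l+1}=j}\ \prod_{h=1}^lc_{i_hi_{h+1}}N_{i_h}(1+\epsilon)^{N_{i_h}} .
\]
Group the chains in (\ref{series}) by the seasons they visit. By (\ref{link}) each link within a season is at most $\epsilon$, and $\sum_{k\geq1}\binom Nk\epsilon^{k-1}\leq N(1+\epsilon)^N$. This gives the upper bound in
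\begin{equation}\label{sandwich}
(1-\epsilon)^nW_j\leq V_t\leq(1+\epsilon)^{N_j}W_j^\epsilon,\qquad t\in A_j,\quad1\leq j\leq n .
\end{equation}
For the lower bound, keep only the chains with exactly one point in each of $A_i,\dots,A_{j-1}$ for some $i\geq1$.

Let $\beta=\max(1,\max_i\|N_i2^{N_i}\|_2)$. We have $c_{ij}\leq(2\bar b)^{j-i}\epsilon^{\,e(i,j)}$, where $e(i,j)$ counts the multiples of $n$ in $[i,j)$. There are at most $2^k$ index sequences with $i_1=j-k$, and the factors in each product are independent. Hence
\[
\|W_j^\epsilon\|_2\leq1+\sum_{k\geq1}(4\bar b\beta)^k\epsilon^{\lfloor k/n\rfloor},
\]
which is finite for $\epsilon\leq\epsilon_0$, for some $\epsilon_0\in(0,1)$. Let $\Sigma_i$ be the sum of $V_s$ over the jump times $s\in A_i$. By (\ref{sandwich}), periodicity and the independence of $N_j$ and $W_j^\epsilon$, the $\Sigma_i$ are bounded in $L^2$, uniformly in $i$ and $L$. Since $V_t=1+\sum_{s<t}f(t-s)V_s(\Delta S_s)^2$ and $f$ decays exponentially, (A2) follows. So the noise is admissible.

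As $\epsilon\downarrow0$, $W_j^\epsilon$ decreases almost surely to $W_j$ for $1\leq j\leq n$. By (\ref{sandwich}), $\sup_{t\in A_j}|V_t-W_j|$ tends to zero almost surely, and it is at most $2^{N_j}W_j^{\epsilon_0}$. Moreover
\[
\big|L^{-1/2}G_{A_j}-R_j\big|\leq x_j(N_j+r_j)\sup_{t\in A_j}|V_t-W_j|^{1/2}.
\]
Dominated convergence gives (a), and also $\Sigma_n\to N_nW_n$ in $L^2$.

\emph{Step 3: all lags at once.} Fix $k\geq1$. Let $\pi_k(dt)$ be the expected total weight of the chains of $\cN$ that start in $dt$ and end in $(k\tau,(k+1)\tau]$. It is a finite measure, of mass $E(X_k^2)$. Cutting the chains at time $\tau$ gives
\begin{equation}\label{cut}
E(X_k^2|\mathcal F_\tau)=\text{constant}+\sum_{s\leq\tau}V_s(\Delta S_s)^2\int_{t>\tau}f(t-s)\,\pi_k(dt).
\end{equation}
Put $\Pi_j=\pi_k(A_j)$ and $c=\frac12\min_ir_i$. Placing a point of $A_j$ in front of a chain that starts in $A_{j+1}$ and using (\ref{link}), we get $\Pi_j\geq cb_j\Pi_{j+1}$. Since $\Pi_{kn+1}>0$, it follows that $\Pi_{n+1}>0$, and
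\[
b_{n+1}\cdots b_{n+l}\,\Pi_{n+1+l}\leq c^{-l}\Pi_{n+1},\qquad l\geq0 .
\]
Together with (\ref{link}) this gives, for $s\in A_i$ and $i\leq n$,
\[
\Big|\frac{Lx_i^2}{b_n\Pi_{n+1}}\int_{t>\tau}f(t-s)\,\pi_k(dt)-1_{\{i=n\}}\Big|\leq\epsilon^2(\bar b\epsilon)^{n-i}\sum_{l\geq0}(\epsilon/c)^l .
\]
This bound does not depend on $k$. So the sum in (\ref{cut}), divided by $b_n\Pi_{n+1}$, differs from $\Sigma_n$ by $O(\epsilon^2)$ in $L^2$, uniformly in $k$. By Step 2,
\[
\frac{\cov(X_0^2,X_k^2)}{Lb_n\Pi_{n+1}}\to\cov\big((R_1+\dots+R_n)^2,N_nW_n\big)
\]
uniformly in $k\geq1$. This proves (c).\hfill$\square$

\bigskip\noindent\textbf{P6: Proof of Theorems \ref{alllags} and \ref{zero}}\\
Take a cascade of length $n$ with $\rho_1\rho_n<0$. For large $K$ we define an array of length $n+1$. For $i\leq n$ keep $r_i$ and $\rho_i$, and put $b_i=K$ and $x_i=y_iK^{-(i-1)/2}$. For the last step put
\[
\rho_{n+1}=\rho_n,\qquad x_{n+1}=K^{-n-1},\qquad r_{n+1}=-\frac{K^{n+1}}{\rho_n}\sum_{i=1}^n\rho_ir_ix_i .
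\]
The sum tends to $\rho_1r_1y_1$ as $K\to\infty$. So $r_{n+1}$ is positive and of order $K^{n+1}$, and the array is balanced.

For $i\leq n+1$, $K^{-(i-1)}W_i$ is a polynomial in $K^{-1},N_1,\dots,N_{i-1}$ that converges to $N_1\cdots N_{i-1}$ in $L^2$. Hence $R:=R_1+\dots+R_n\to Z$ in $L^4$. Also $N_{n+1}/r_{n+1}\to1$ in $L^2$, and $N_{n+1}$ is independent of $W_{n+1}$. Since $E\xi_{n+1}^4=r_{n+1}+3r_{n+1}^2$, we have $\|R_{n+1}\|_4=O(K^{-1/2})$. Therefore
\begin{gather*}
\frac{\cov\big((R+R_{n+1})^2,N_{n+1}W_{n+1}\big)}{K^nr_1\cdots r_{n+1}}\to E^*(Z^2)-E(Z^2),\\
\frac{E(R^2R_{n+1}^2)}{E(R^2)E(R_{n+1}^2)}=\frac{E(R^2W_{n+1})}{E(R^2)E(W_{n+1})}\to\frac{E^*(Z^2)}{E(Z^2)} .
\end{gather*}
For Theorem \ref{alllags}, take the cascade of Lemma \ref{cascade}(a), fix $K$ so that the first expression is negative, and apply Lemma \ref{embed}(c). For Theorem \ref{zero}, take the cascade of Lemma \ref{cascade}(b), fix $K$ so that the second expression is below $\varepsilon$, and apply Lemma \ref{embed}(a) and (b) with $L$ large.\hfill$\square$

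\end{document}
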